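# A MULTIPLIER RULE IN SET-VALUED OPTIMISATION FOR CONES WITH FINITELY MANY FACES UP TO SYMMETRY

Claude

*Autonomous unpublished manuscript*

We prove a multiplier rule for set-valued problems, using convex parts of lower Dini derivatives and a tent to the equality constraint. One constraint map is lower semicontinuous, with closed convex values in a Euclidean space. Its cone is semialgebraic, and the dual cone has finitely many faces modulo a compact orthogonal group. Unless the rule holds with a zero multiplier for this constraint, its multiplier and a residual at a nearby better point can be chosen to generate congruent faces. Under a further semialgebraicity assumption they can be chosen in the same orbit; for a matrix inequality they then have the same eigenvalues. Among semialgebraic cones the condition on the faces is necessary. In Banach spaces the rule contains that of Khan and Raciti.

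## 1. INTRODUCTION

Let $X,Y,W,Z_1,\dots,Z_n$ be real normed spaces and let $E$ be a Euclidean space. Fix $Q\subset X$, $h\in W$, convex sets $C_i\subset Z_i$ with interior points, and a closed convex cone $D\subset E$, whose interior may be empty. For set-valued maps $F,H,G_i,R$ from $X$ into $Y,W,Z_i,E$, respectively, consider the problem

$$(P)\qquad \text{minimise }F(x)\ \text{ subject to }\ x\in Q,\quad h\in H(x),\quad G_i(x)\cap(-C_i)\ne\emptyset\ \ (1\le i\le n),\quad R(x)\cap(-D)\neq\emptyset .$$

Let $K\subset Y$ be a convex cone with interior points, let $\bar x$ be feasible and let $\bar y\in F(\bar x)$. Call $x$ a *better point* if $F(x)$ meets $\bar y-\operatorname{int}K$ and $x$ satisfies every constraint except possibly the last. The pair $(\bar x,\bar y)$ is a *local $K$-minimiser* if no better point near $\bar x$ is feasible. This covers local weak minimisers, for which $K$ is the ordering cone, and local proper minimisers in the sense of [11], for which $K$ is a dilating cone.

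Khan and Raciti [11] treated $(P)$ without the last constraint. By the Dubovitskii–Milyutin method they obtained a multiplier rule when the lower Dini derivatives of $F$ and $G_i$ are convex and everywhere defined. Isac and Khan [10] developed this approach further. Such rules do not relate the multipliers to the way in which the constraints fail at better points.

For smooth scalar constraints, a relation of this kind is due to Hestenes [9] and to Bertsekas and Ozdaglar [2]. Their enhanced Fritz John conditions have been extended to Lipschitz data [18], geometric constraints [7], convexificators [12] and tangential subdifferentials [14]. In this line of work the multiplier is obtained as a limit, typically of normalised residuals. A limit need not retain the type of face in which the residuals lie. For a matrix inequality, its rank may be smaller than the number of violated eigenvalues.

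For a curved cone one cannot ask that a residual be itself a multiplier. In the problem

$$\text{minimise }-x\quad\text{subject to}\quad g(x)=\begin{pmatrix}0&x\\x&-1\end{pmatrix}\preceq0,$$

every multiplier matrix has the form $\operatorname{diag}(c,0)$, and the positive part of $g(x)$ has this form only for $x=0$.

We show that, for a class of cones containing the semidefinite and Lorentz cones, an exact statement holds once the symmetries of the cone are taken into account. We also show that no other semialgebraic cone has this property. To our knowledge the result for matrix inequalities (Corollary 3.1) is new even for smooth finite-dimensional programs. Using Brouwer's theorem in place of continuous differentiability is an idea found in Halkin [8]. The main new step is a deformation of the dual cone which preserves each face and moves unsuitable residuals uniformly away from the multipliers.

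A second improvement concerns the setting of [11] itself. In Banach spaces the derivatives need not be everywhere defined: a transversality condition on their common domain suffices, although their graphs need not be closed.

Section 2 fixes the notation and lists the results we quote. Section 3 gives the rule, its proof and its converse. Section 4 discusses the hypotheses.

## 2. PRELIMINARIES

A cone is a set stable under multiplication by positive numbers. Its positive dual is marked by a superscript $+$. We write $H[h]^-=\{x:h\in H(x)\}$. The distance to the empty set is $+\infty$.

**Definition 2.1.** Let $S\subset X$ and $\bar x\in S$.

(a) The *contingent cone* $T(S,\bar x)$ consists of those $d$ for which $\bar x+\lambda_kd_k\in S$ for some $\lambda_k\to0^+$ and $d_k\to d$.

(b) The *interior cone* $IT(S,\bar x)$ consists of those $d$ for which this inclusion holds eventually for all such sequences.

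(c) A nonempty convex cone $M$ is a *tent of order $q$* of $S$ at $\bar x$ if the following holds. For every compact convex set $\Delta$ of dimension at most $q$, every continuous $d:\Delta\to M$ and every $\varepsilon>0$, there are $\lambda\in(0,\varepsilon)$ and a continuous $\xi:\Delta\to X$ with $\|\xi-d\|<\varepsilon$ on $\Delta$ and $\bar x+\lambda\xi(\Delta)\subset S$.

**Remark 2.1.** Part (c) is a variant of Boltyanskii's notion [4]. A tent of order $0$ is just a nonempty convex subcone of $T(S,\bar x)$, as used in [11]. If $S$ is convex, then $T(S,\bar x)$ is a tent of every order: approximate $d$, by a partition of unity, with convex combinations of finitely many feasible directions.

Let $S$ now be a set-valued map and let $\bar z\in S(\bar x)$. Penot's *lower Dini derivative* [17] is defined as follows: $z\in D_lS(\bar x,\bar z)(d)$ if, whenever $\lambda_k\to0^+$ and $d_k\to d$, there are $z_k\to z$ with $\bar z+\lambda_kz_k\in S(\bar x+\lambda_kd_k)$ eventually. A *convex approximation* of $S$ at $(\bar x,\bar z)$ is a map whose graph is a convex cone inside the graph of $D_lS(\bar x,\bar z)$. If the derivative has convex graph, it is itself such an approximation.

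Put $B=D^+\subset E$ and let $\Pi$ be the metric projection onto $B$. We call $\Pi z$ the *residual* of $z$. Moreau's decomposition gives

$$z-\Pi z\in-D,\qquad \langle\Pi z,z-\Pi z\rangle=0,\qquad|\Pi z|=\operatorname{dist}(z,-D).$$

For $b\in B$, let $\Phi(b)$ be the smallest face of $B$ containing $b$. It is the unique face with $b$ in its relative interior. Faces are closed, and nested faces of equal dimension coincide. The exposed faces are the sets $B_z=\{b\in B:\langle b,z\rangle=0\}$ with $z\in-D$. For any $z\in E$ we have $\Phi(\Pi z)\subset B_{z-\Pi z}$, so

$$\langle b,z\rangle=\langle b,\Pi z\rangle\qquad\text{for all }b\in\Phi(\Pi z).\tag{1}$$

From semialgebraic geometry [3] we use the Tarski–Seidenberg theorem, the finiteness of the number of connected components, and the curve selection lemma. We also need the following known results.

**Lemma 2.1.**

(i) ([15]) *A lower semicontinuous map from a compact metric space to the nonempty closed convex subsets of $E$ has a continuous selection through any given point of its graph.*

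(ii) ([16]) *A compact group of orthogonal maps of $E$ is a real algebraic set, and its orbits are the nonempty fibres of a polynomial map $\pi:E\to\mathbb R^m$.*

(iii) ([5]) *Every closed semialgebraic subset of $\mathbb R^m$ is the zero set of a nonnegative semialgebraic $C^1$ function.*

(iv) (Łojasiewicz inequality; see [13]) *If $f$ is a positive semialgebraic $C^1$ function on a bounded open subset of a Euclidean space, there are $c,f_0>0$ and $\alpha\in(0,1)$ such that $|\nabla f|\ge cf^\alpha$ wherever $f<f_0$.*

## 3. A MULTIPLIER RULE

Throughout, $\Gamma$ is a compact group of orthogonal maps of $E$ preserving $D$, and hence $B$.

**Definition 3.1.** The cone $D$ has *finite type* under $\Gamma$ if it is semialgebraic and the faces of $B$ form finitely many $\Gamma$-orbits.

The positive semidefinite cone has finite type under orthogonal conjugation, since its faces correspond to subspaces. So has the Lorentz cone under the orthogonal maps fixing its axis pointwise, and so has a polyhedral cone under the trivial group. The property passes to finite products.

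Fix a feasible $\bar x$ and points $\bar y\in F(\bar x)$, $\bar z_i\in G_i(\bar x)\cap(-C_i)$ and $\bar z\in R(\bar x)\cap(-D)$. Fix convex approximations $A_F,A_i,A_R$ of $F,G_i,R+D$ at the corresponding points. Any convex approximation of $R$ may serve as $A_R$. Let $\mathcal A$ be the convex cone of all

$$a=(d,y,z_1,\dots,z_n,z)\quad\text{with}\quad y\in A_F(d),\ z_i\in A_i(d),\ z\in A_R(d).$$

Finally, fix a nonempty open convex cone $L\subset IT(Q,\bar x)$ and a nonempty convex cone $M\subset X$.

**Definition 3.2.** A *multiplier* is a tuple $(s,t,u_1,\dots,u_n,p)$ with $s\in L^+$, $t\in K^+$, $u_i\in Z_i^*$ and $p\in B$, such that $u_i\ge0$ on $C_i+\bar z_i$, $\langle p,\bar z\rangle=0$, and

$$t(y)+\sum_iu_i(z_i)+\langle p,z\rangle\ge s(d)\qquad\text{for all }a\in\mathcal A\text{ with }d\in M.\tag{2}$$

The set of last components $p$ of multipliers is denoted by $\mathcal P$.

If $C_i$ is a cone, the condition on $u_i$ says that $u_i\in C_i^+$ and $u_i(\bar z_i)=0$.

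**Theorem 3.1.** *Let $(\bar x,\bar y)$ be a local $K$-minimiser of $(P)$. Assume that $R$ is lower semicontinuous with closed convex values near $\bar x$, that $D$ has finite type under $\Gamma$, and that $M$ is a tent of order $\dim E$ of $H[h]^-$ at $\bar x$. Then at least one of the following holds.*

(a) *There is a nonzero multiplier with $p=0$.*

(b) *There are better points $x_k\to\bar x$, values $\zeta_k\in R(x_k)$ with residuals $r_k=\Pi\zeta_k\neq0$, and elements $p_k\in\mathcal P\setminus\{0\}$ and $\gamma_k\in\Gamma$, such that*

$$\Phi(p_k)=\gamma_k\Phi(r_k),\qquad\gamma_k\to\mathrm{id},\qquad|p_k-r_k|=o(|r_k|).\tag{3}$$

*Moreover:*

(c) *If* (a) *fails and $\Gamma\mathcal P$ is semialgebraic, then* (b) *also holds, for possibly different sequences, with* (3) *replaced by*

$$p_k=\gamma_kr_k,\qquad\operatorname{dist}(r_k,\mathcal P)=o(|r_k|).\tag{4}$$

(d) *Suppose that $X,Y,Z_i$ are Banach spaces, that $M$ is closed, and that each approximation either has closed graph or is a whole lower Dini derivative. Suppose also that the common domain $X_0$ of the approximations satisfies $X_0-M=X$. Then for every multiplier there is $v\in M^+$ such that*

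$$t(y)+\sum_iu_i(z_i)+\langle p,z\rangle\ge s(d)+v(d)\qquad\text{for all }a\in\mathcal A.\tag{5}$$

For $E=\{0\}$ and $R\equiv\{0\}$, alternative (b) is impossible and the tent condition reads $M\subset T(H[h]^-,\bar x)$. In Banach spaces, (a) and (d) then give Theorem 3.1 of [11], with its assumption $X_0=X$ weakened to $X_0-M=X$. In general normed spaces (5) can fail even when $X_0=X$; see Section 4.

The proof rests on six lemmas. The first three concern only the cone $D$, which is assumed to have finite type.

**Lemma 3.1.** *If $b_k\to b$ in $B$, then along a subsequence there are $\gamma_k\to\mathrm{id}$ in $\Gamma$ with $\gamma_k\Phi(b)\subset\Phi(b_k)$. In particular, the map $\Phi$ is lower semicontinuous.*

*Proof.* Along a subsequence, $\Phi(b_k)=\beta_k\Phi_*$ for one face $\Phi_*$, and $\beta_k\to\beta$ in $\Gamma$. As $\Phi_*$ is closed, $b\in\beta\Phi_*$. Thus $\Phi(b)\subset\beta\Phi_*$, and we take $\gamma_k=\beta_k\beta^{-1}$. ∎

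The next lemma adapts Łojasiewicz's bound on the length of gradient curves to motion inside the faces. It is essential that $\delta$ does not depend on $U$.

**Lemma 3.2.** *Let $\Sigma\subset B$ be a closed semialgebraic $\Gamma$-invariant cone containing $0$, let $N\subset\Sigma$ be compact and let $0<\eta<1$. There is $\delta>0$ with the following property. Let $U\subset B$ be compact, with $|b|\le2$ on $U$, and suppose that $\operatorname{dist}(b,N)>3\eta$ for all $b\in U\cap\Sigma$. Then there is a continuous $\rho:U\to B$ with*

$$\Phi(\rho(b))=\Phi(b),\qquad|\rho(b)-b|\le\eta,\qquad\operatorname{dist}(\rho(b),N)\ge\delta .$$

*Proof.* Append the component $|z|^2$ to the map $\pi$ of Lemma 2.1(ii). Then $\pi$ is proper, so $\pi(\Sigma)$ is closed and semialgebraic. Composing $\pi$ with a function from Lemma 2.1(iii) gives an invariant semialgebraic $C^1$ function $f\ge0$ with zero set $\Sigma$.

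Write $\nabla_\Phi f(b)$ for the orthogonal projection of $\nabla f(b)$ onto $\operatorname{span}\Phi(b)$. For one face $\Phi_*$ from each orbit, apply Lemma 2.1(iv) to the restriction of $f$ to $\{b\in\operatorname{ri}\Phi_*\setminus\Sigma:|b|<4\}$. There are finitely many orbits and $f$ is invariant. Hence one choice of $c,f_0,\alpha$ gives $|\nabla_\Phi f(b)|\ge cf(b)^\alpha$ for all $b\in B$ with $|b|<4$ and $0<f(b)<f_0$.

Put $\varphi=2f^{1-\alpha}/(c(1-\alpha))$. This function is continuous on $E$ and of class $C^1$ off its zero set $\Sigma$. For some $\theta\in(0,\eta]$,

$$|\nabla_\Phi\varphi(b)|\ge2\qquad\text{whenever }b\in B,\ |b|\le3,\ 0<\varphi(b)\le\theta.\tag{6}$$

Choose $\delta\in(0,\eta]$ such that $|b|\le3$ and $\varphi(b)\ge\theta/2$ imply $\operatorname{dist}(b,\Sigma)\ge\delta$.

Now let $U$ be given. The compact set $U_1=\{b\in U:\operatorname{dist}(b,N)\le3\eta\}$ misses $\Sigma$, so $\varphi\ge\mu$ on $U_1$ for some $\mu\in(0,\theta)$. Consider the compact set

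$$U_2=\{b\in B:|b|\le3,\ \mu\le\varphi(b)\le\theta\}.$$

We claim that there is a continuous $\sigma:U_2\to E$ with

$$b+\sigma(b)\in\Phi(b),\qquad\langle\nabla\varphi(b),\sigma(b)\rangle>|\sigma(b)|.\tag{7}$$

At a single point $b_0$, a small positive multiple of $\nabla_\Phi\varphi(b_0)$ satisfies (7), by (6) and because $b_0\in\operatorname{ri}\Phi(b_0)$. Lemmas 3.1 and 2.1(i) extend this vector to a continuous map satisfying the first condition on $U_2$. The second condition persists near $b_0$. Both conditions are convex in $\sigma(b)$, so a partition of unity proves the claim.

By compactness there are $\kappa,\tau_0\in(0,1)$ such that

$$\tau(|\sigma(b)|+\kappa)\le\varphi(b+\tau\sigma(b))-\varphi(b)\le\tau/\tau_0\qquad(b\in U_2,\ 0\le\tau\le\tau_0).$$

On $\{b\in B:|b|\le3,\ \varphi(b)\ge\mu\}$ define a continuous map $\Theta$ by

$$\Theta b=b+\tau_0(\theta-\varphi(b))\sigma(b)\quad\text{if }\varphi(b)\le\theta,\qquad\Theta b=b\quad\text{otherwise}.$$

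The coefficient of $\sigma(b)$ lies in $[0,1)$, so $\Theta b\in\operatorname{ri}\Phi(b)$. For $b\in U_2$,

$$|\Theta b-b|\le\varphi(\Theta b)-\varphi(b),\qquad0\le\theta-\varphi(\Theta b)\le(1-\tau_0\kappa)(\theta-\varphi(b)).$$

Thus the iterates of a point of $U_1$ travel a total distance of at most $\theta\le\eta$, and they stay in the domain of $\Theta$. Some iterate $\rho_1=\Theta^m$ satisfies $\varphi\circ\rho_1\ge\theta/2$ on $U_1$. Hence $\operatorname{dist}(\rho_1(b),\Sigma)\ge\delta$ there.

Take a continuous $\chi:E\to[0,1]$ equal to $1$ where $\operatorname{dist}(b,N)\le2\eta$ and to $0$ where $\operatorname{dist}(b,N)\ge3\eta$. Set $\rho(b)=b+\chi(b)(\rho_1(b)-b)$ on $U_1$, and $\rho(b)=b$ elsewhere on $U$. Then $\rho$ is continuous, $\rho(b)\in\operatorname{ri}\Phi(b)$ and $|\rho(b)-b|\le\eta$. If $\operatorname{dist}(b,N)\le2\eta$, then $\rho(b)=\rho_1(b)$ is at distance at least $\delta$ from $N\subset\Sigma$. Otherwise $\operatorname{dist}(\rho(b),N)\ge\eta\ge\delta$. ∎

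Let $0<\varepsilon<1$. Call a unit vector $w\in B$ *$\varepsilon$-matched* if there are $p\in\mathcal P$ and $\gamma\in\Gamma$ with

$$\Phi(p)=\gamma\Phi(w),\qquad\|\gamma-\mathrm{id}\|\le\varepsilon,\qquad|p-w|\le\varepsilon .$$

Call it *$\varepsilon$-conjugate* if $w\in\Gamma\mathcal P$ and $\operatorname{dist}(w,\mathcal P)\le\varepsilon$.

**Lemma 3.3.** *Suppose that $\mathcal P$ is closed, and let $0<\varepsilon<1$. There is $\delta>0$ with the following property. For every compact set $U$ of unit vectors of $B$ containing no $\varepsilon$-matched vector, there is a continuous $\rho:U\to B$ with*

$$\rho(w)\in\Phi(w),\qquad|\rho(w)-w|\le\tfrac12,\qquad\operatorname{dist}(\rho(w),\mathcal P)\ge\delta .$$

*If $\Gamma\mathcal P$ is semialgebraic, the same holds with "$\varepsilon$-conjugate" in place of "$\varepsilon$-matched".*

*Proof.* Since $|\rho(w)|$ will be at most $3/2$, it suffices to bound the distance to $N=\{p\in\mathcal P:|p|\le2\}$. The last assertion then follows from Lemma 3.2 with $\Sigma=\Gamma\mathcal P$ and $\eta=\varepsilon/3$.

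For the first assertion, list representatives $\Phi_1,\dots,\Phi_q$ of the orbits of faces in order of nondecreasing dimension. Put

$$\Sigma_0=\emptyset,\qquad\Sigma_j=\Gamma\Phi_1\cup\dots\cup\Gamma\Phi_j,\qquad N_j=N\cap\Sigma_j .$$

For $j\geq1$, $\Sigma_j$ is a closed invariant semialgebraic cone. A point $b$ lies in $\Sigma_j\setminus\Sigma_{j-1}$ exactly when $\Phi(b)$ is in the orbit of $\Phi_j$.

We construct inductively numbers $\delta_j>0$, independent of $U$, and continuous maps $\rho_j:U\to B$ with

$$\Phi(\rho_j(w))=\Phi(w),\qquad|\rho_j(w)-w|\le\frac{j\varepsilon}{2q},\qquad\operatorname{dist}(\rho_j(w),N_j)\ge\delta_j .$$

Start with $\rho_0=\mathrm{id}$ and $\delta_0=1$. At step $j$, consider the compact set

$$N'=\{p\in N_j:\operatorname{dist}(p,N_{j-1})\ge\delta_{j-1}/2\}\subset\Sigma_j\setminus\Sigma_{j-1}.$$

Choose $0<\eta\le\min\{\delta_{j-1}/4,\ \varepsilon/(6q)\}$ so small that

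$$p\in N',\ b\in\Sigma_j,\ |b-p|\le3\eta\quad\Longrightarrow\quad\Phi(p)=\gamma\Phi(b)\text{ for some }\gamma\in\Gamma\text{ with }\|\gamma-\mathrm{id}\|\le\varepsilon.\tag{8}$$

If no such $\eta$ existed, there would be pairs $p_k,b_k$ violating the conclusion and converging to a common point $p\in N'$. As $\Sigma_{j-1}$ is closed, $b_k\notin\Sigma_{j-1}$ eventually. Then $\Phi(p_k)$, $\Phi(b_k)$ and $\Phi(p)$ have equal dimension. By Lemma 3.1, along a subsequence the first two are images of the third under elements of $\Gamma$ tending to the identity. This is a contradiction.

Suppose that $b=\rho_{j-1}(w)$ lies in $\Sigma_j$ and within distance $3\eta$ of some $p\in N'$. Then $|w-p|\le\varepsilon/2+3\eta\le\varepsilon$, so (8) makes $w$ an $\varepsilon$-matched vector. This has been excluded. Therefore Lemma 3.2, for $\Sigma_j$, $N'$ and $\eta$, applies to the compact set $\rho_{j-1}(U)$. Let $\delta'$ be its constant, and let $\rho_j$ be its map composed with $\rho_{j-1}$.

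The distance from $\rho_j(w)$ to $N'$ is at least $\delta'$. The distance to $N_j\setminus N'$ is at least $\delta_{j-1}/2-\eta\ge\delta_{j-1}/4$. So $\delta_j=\min\{\delta',\delta_{j-1}/4\}$ completes the step. Since $N_q=N$, the map $\rho_q$ is as required. ∎

We return to the problem $(P)$. Put

$$\Lambda_i=\{r(c-\bar z_i):r>0,\ c\in-\operatorname{int}C_i\},\qquad\Lambda=L\times(-\operatorname{int}K)\times\Lambda_1\times\dots\times\Lambda_n .$$

These are nonempty open convex cones, and convexity of $C_i$ gives $\Lambda_i\subset IT(-C_i,\bar z_i)$. Minimality implies $0\notin\operatorname{int}K$, so $0\notin\Lambda$. Write $a=(a',z)$ for elements of $\mathcal A$, and let

$$\mathcal A^\circ=\{a\in\mathcal A:d\in M,\ a'\in\Lambda\}.$$

**Lemma 3.4.** *If* (a) *fails, then $\mathcal A^\circ\ne\emptyset$ and*

$$\mathcal P=\{p\in B:\langle p,\bar z\rangle=0,\ \langle p,z\rangle\ge0\text{ for all }a\in\mathcal A^\circ\}.\tag{9}$$

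*In particular, $\mathcal P$ is a closed convex cone.*

*Proof.* The sign conditions on $s,t,u_i$ say precisely that $\ell=(-s,t,u_1,\dots,u_n)$ is nonpositive on $\Lambda$. Inequality (2) reads $\ell(a')+\langle p,z\rangle\ge0$. If $\mathcal A^\circ$ were empty, separating $\Lambda$ from the convex cone $\{a':a\in\mathcal A,\ d\in M\}\cup\{0\}$ would give (a).

The inclusion $\subset$ in (9) is immediate. Let $p$ belong to the right side. The convex cone $\{(a',\langle p,z\rangle):a\in\mathcal A,\ d\in M\}$ misses the open convex cone $\Lambda\times(-\infty,0)$. Separation gives $(\ell,c)\neq0$, with $\ell\le0$ on $\Lambda$ and $c\ge0$, such that $\ell(a')+c\langle p,z\rangle\ge0$ whenever $a\in\mathcal A$ and $d\in M$. If $c=0$, then $\ell\neq0$, so $\ell<0$ on $\Lambda$, contrary to $\mathcal A^\circ\neq\emptyset$. Hence $(\ell/c,p)$ defines a multiplier. ∎

The next lemma is a uniform version of Lemmas 3.3 and 3.4 of [11].

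**Lemma 3.5.** *Let $\mathcal C\subset\mathcal A^\circ$ be compact and let $\eta>0$. There is $\varepsilon_0>0$ such that, for $a\in\mathcal C$, $0<\lambda<\varepsilon_0$ and $\|\xi-d\|<\varepsilon_0$, the point $x=\bar x+\lambda\xi$ satisfies*

$$x\in Q,\quad F(x)\cap(\bar y-\operatorname{int}K)\ne\emptyset,\quad G_i(x)\cap(-C_i)\neq\emptyset\ \text{ for all }i,\quad\operatorname{dist}(\bar z+\lambda z,R(x)+D)<\lambda\eta .$$

*Proof.* Otherwise one assertion fails along sequences $a_k\to a\in\mathcal C$, $\lambda_k\to0^+$ and $\xi_k\to d$. Put $x_k=\bar x+\lambda_k\xi_k$. Since $d\in L$, eventually $x_k\in Q$. By the definition of the lower Dini derivative,

$$\bar y+\lambda_k(y+o(1))\in F(x_k),\quad\bar z_i+\lambda_k(z_i+o(1))\in G_i(x_k),\quad\bar z+\lambda_k(z+o(1))\in R(x_k)+D .$$

As $y\in-\operatorname{int}K$, $z_i\in IT(-C_i,\bar z_i)$ and $a_k\to a$, the remaining assertions also hold eventually. This is a contradiction. ∎

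Part (d) rests on the next lemma. Its second assertion is a form of the theorem of Fremlin and Talagrand [6] on convex $G_\delta$ sets.

**Lemma 3.6.** *The graph of every lower Dini derivative is a $G_\delta$ set. A convex $G_\delta$ cone in a Banach space contains the sum of every absolutely convergent series of its elements.*

*Proof.* For a map $S$ with $\bar z\in S(\bar x)$, let $O_k$ consist of the pairs $(d,z)$ for which there are $\eta>0$ and $\kappa<1/k$ such that

$$\operatorname{dist}(\bar z+\lambda z,S(\bar x+\lambda\xi))\le\kappa\lambda\qquad\text{whenever }0<\lambda<\eta,\ \|\xi-d\|<\eta .$$

Each $O_k$ is open, and $\bigcap_kO_k$ is the graph of $D_lS(\bar x,\bar z)$.

Now let $c_j$ belong to a convex $G_\delta$ cone, with $\sum\|c_j\|<\infty$. The map $\beta\mapsto\sum\beta_jc_j$ is continuous on the compact cube $[0,1]^{\mathbb N}$. The preimage of the cone is a $G_\delta$ set. It is dense, because it contains every nonzero finitely supported $\beta$. By Baire's theorem it contains both $(\beta_j)$ and $(1-\beta_j)$ for some $\beta$. Adding the two images shows that $\sum c_j$ lies in the cone. ∎

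**Proof of Theorem 3.1.** Assume that (a) fails, and fix $\varepsilon\in(0,1)$. By Lemma 3.4 we may take $\delta$ from Lemma 3.3. Put

$$\Delta=\{b\in B:|b|\le2\},\qquad\Delta'=\{b\in\Delta:\operatorname{dist}(b,\mathcal P)\ge\delta\}.$$

Note that $\langle b,\bar z\rangle\le0$ on $B$. For each $b\in\Delta'$ there are $a\in\mathcal A^\circ$ and $c\ge0$ with $\langle b,z+c\bar z\rangle<0$. Indeed, if $\langle b,\bar z\rangle<0$ we take any $a$ and a large $c$, and otherwise we use (9). The inequality persists when $c$ increases. By compactness there are $a^1,\dots,a^m\in\mathcal A^\circ$, with $m\ge1$, and one $c\ge0$ such that each $b\in\Delta'$ satisfies $\langle b,z^l+c\bar z\rangle<0$ for some $l$.

For $b\in\Delta$, let $a(b)$ be the convex combination of the $a^l$ with weights proportional to

$$\max\{0,-\langle b,z^l+c\bar z\rangle\}+\max\{0,\delta-\operatorname{dist}(b,\mathcal P)\}.$$

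These numbers have a positive sum, so $a:\Delta\to\mathcal A^\circ$ is continuous. Denote its first and last components by $d(b)$ and $z(b)$. The second term in the weights vanishes on $\Delta'$. Hence, for some $\eta>0$,

$$\langle b,z(b)+c\bar z\rangle\le-3\eta\qquad(b\in\Delta').\tag{10}$$

Apply Lemma 3.5 to $a(\Delta)$ and $\eta$, and the tent property to $d(\cdot)$. We obtain $\lambda>0$ with $\lambda c\le1$ and a continuous family of better points $x(b)=\bar x+\lambda\xi(b)$. We can arrange that they lie within distance $\varepsilon$ of $\bar x$, in a neighbourhood where minimality and the assumptions on $R$ hold.

By Lemma 3.5, the convex sets

$$\{\zeta\in R(x(b)):\operatorname{dist}(\bar z+\lambda z(b)-\zeta,D)<\lambda\eta\}$$

are nonempty. They depend lower semicontinuously on $b$, being the intersection of a lower semicontinuous map with a map having open graph. Lemma 2.1(i), applied to their closures, gives a continuous selection $\zeta(b)\in R(x(b))$ satisfying the corresponding non-strict inequality. Since $b\in D^+$, $|b|\le2$ and $\lambda c\le1$, inequality (10) yields

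$$\langle b,\zeta(b)\rangle\le\langle b,\bar z+\lambda z(b)\rangle+2\lambda\eta\le\lambda\langle b,c\bar z+z(b)\rangle+2\lambda\eta<0\qquad(b\in\Delta').\tag{11}$$

By minimality no $x(b)$ is feasible, so $\Pi\zeta(b)\ne0$. Thus $w(b)=\Pi\zeta(b)/|\Pi\zeta(b)|$ is continuous on $\Delta$.

Suppose that $U=w(\Delta)$ contains no $\varepsilon$-matched vector, and take $\rho$ from Lemma 3.3. Then $\rho\circ w$ maps the compact convex set $\Delta$ continuously into $\Delta'$. By Brouwer's theorem it has a fixed point $b\in\Delta'$. This point satisfies $b\in\Phi(\Pi\zeta(b))$ and $|b-w(b)|\le1/2$. By (1),

$$\langle b,\zeta(b)\rangle=|\Pi\zeta(b)|\,\langle b,w(b)\rangle\ge\tfrac12|\Pi\zeta(b)|>0,$$

which contradicts (11).

Hence some $w(b)$ is $\varepsilon$-matched. The corresponding $p$ is nonzero because $\varepsilon<1$. Multiplying it by $|\Pi\zeta(b)|$, and letting $\varepsilon$ run through a null sequence, proves (b). The same argument with $\varepsilon$-conjugate vectors proves (c).

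For (d), Lemma 3.6 shows that $\mathcal A\times M$ is a convex $G_\delta$ cone in a Banach space. The continuous linear map $J(a,m)=d-m$ sends it onto $X$. The closure of the image of its part in the unit ball is convex and absorbing. By Baire's theorem it contains a closed ball of some radius $r>0$ about $0$.

So every $x\ne0$ is within $\|x\|/2$ of the image of an element of $\mathcal A\times M$ of norm at most $\|x\|/r$. Repeating this with the successive remainders, and summing by Lemma 3.6, we find $(a,m)\in\mathcal A\times M$ with $J(a,m)=x$ and norm at most $2\|x\|/r$.

Given a multiplier $(\ell,p)$, in the notation of Lemma 3.4, put

$$\psi(x)=\inf\{\ell(a')+\langle p,z\rangle:(a,m)\in\mathcal A\times M,\ d-m=x\}.$$

This function is subadditive and positively homogeneous. We have $\psi(0)=0$ by (2), and $\psi(x)\le\mathrm{const}\cdot\|x\|$ by the preceding paragraph. In particular $\psi$ is finite. The Hahn–Banach theorem gives $v\in X^*$ with $v\le\psi$, that is,

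$$\ell(a')+\langle p,z\rangle\ge v(d)-v(m)\qquad(a\in\mathcal A,\ m\in M).$$

Scaling $m$ shows that $v\in M^+$, and $m=0$ gives (5). ∎

For the semidefinite cone, (3) implies that the rank of $p_k$ equals the number of positive eigenvalues of $\zeta_k$. For differentiable data, (4) determines the whole spectrum.

**Corollary 3.1.** *Let $f:X\to\mathbb R$, and let $g$ map $X$ into the real symmetric $m\times m$ matrices. Suppose that both are Hadamard differentiable at $\bar x$, that $g$ is continuous near $\bar x$, and that $f'(\bar x)\neq0$. If $\bar x$ minimises $f$ locally subject to $g(x)\preceq0$, there are $x_k\to\bar x$, $t_k\ge0$ and nonzero matrices $p_k\succeq0$ such that*

$$f(x_k)<f(\bar x),\qquad t_kf'(\bar x)+g'(\bar x)^*p_k=0,\qquad\operatorname{tr}(p_kg(\bar x))=0,$$

*and the positive eigenvalues of $p_k$ are exactly those of $g(x_k)$, with multiplicities.*

*Proof.* Take $n=0$, $K=[0,\infty)$ and $Q=L=M=H[h]^-=X$, with the derivatives as approximations. Let $\Gamma$ act by orthogonal conjugation. Alternative (a) fails because $f'(\bar x)\ne0$.

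The condition $g'(\bar x)^*p\in(-\infty,0]f'(\bar x)$ defines a subspace of matrices or a closed half of one. Thus $\mathcal P$ and $\Gamma\mathcal P$ are semialgebraic. Since $\Pi g(x)$ is the positive part of $g(x)$, part (c) gives the result. ∎

We finally show that the condition on the faces is necessary.

**Theorem 3.2.** *Let $D$ be semialgebraic but not of finite type under $\Gamma$. There is a continuous $g:\mathbb R\to E$ with $g'(0)=0$ such that $0$ minimises $-x$ subject to $g(x)\in-D$, but* (a) *fails and no sequences as in* (b) *satisfy* (3) *or* (4). *Here $L=M=\mathbb R$, the approximations are the derivatives, and $\Gamma\mathcal P$ is semialgebraic.*

*Proof.* We claim that some $\bar z\in-D$ lies in the closure of the semialgebraic set

$$V(\bar z)=\{z\in E:\Pi z\notin\Gamma B_{\bar z}\}.$$

Suppose not. Fix $\bar z\in-D$, take $z\in-D$ close to it, and take a small $b\in\operatorname{ri}B_z$. Then $b=\Pi(z+b)\in\gamma B_{\bar z}$ for some $\gamma\in\Gamma$, whence $B_z\subset\gamma B_{\bar z}$. It follows that the orbit of $B_z$ is locally constant on each set $\{z\in-D:\dim B_z=j\}$. These sets are semialgebraic and have finitely many components. Hence the exposed faces form finitely many orbits.

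We deduce that every face is exposed; compare Asplund [1]. Let $b\in B$. Since $B_z\cap B_{z'}=B_{z+z'}$, there is a smallest exposed face $B_z$ containing $b$. Suppose that $b\notin\operatorname{ri}B_z$. Then there are $e\in E$ and $c\in B_z$ with

$$\langle e,\cdot\rangle\le0\text{ on }B_z,\qquad\langle e,b\rangle=0,\qquad\langle e,c\rangle<0 .$$

Put $b_k=\Pi(b+e+kz)$. Comparison with $b$ gives

$$|b_k-b-e|^2-2k\langle z,b_k\rangle\le|e|^2 .$$

Both terms on the left are nonnegative. So $(b_k)$ is bounded, and its cluster points lie in $B_z$ within distance $|e|$ of $b+e$. As $b$ is the projection of $b+e$ onto $B_z$, we get $b_k\to b$.

The vector $e_k=b+e+kz-b_k\in-D$ exposes a face $B_{e_k}$ containing $b_k$. Along a subsequence, $B_{e_k}=\gamma_k\Phi_*$ for one exposed face $\Phi_*$, and $\gamma_k\to\gamma$. The exposed face $\gamma\Phi_*$ contains $b$, hence $B_z$, hence $c$. Thus $c_k=\gamma_k\gamma^{-1}c$ belongs to $B_{e_k}$ and tends to $c$. Consequently

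$$\langle b+e-b_k,c_k\rangle=-k\langle z,c_k\rangle\ge0 .$$

In the limit $\langle e,c\rangle\ge0$, a contradiction. So $\Phi(b)=B_z$. All faces are therefore exposed, and $D$ has finite type, contrary to the hypothesis. This proves the claim.

Curve selection now gives a continuous semialgebraic $\omega:[0,1]\to E$ with $\omega(0)=\bar z$ and $\omega((0,1])\subset V(\bar z)$. Such a curve is Hölder continuous at $0$. Set $g(x)=\omega(x^j)$ on $[0,1]$, with $j$ large, and extend $g$ by constants on both sides. Then $g'(0)=0$.

For $x>0$ we have $\Pi g(x)\notin\Gamma B_{\bar z}$. In particular $x$ is infeasible, so $0$ is a minimiser. Every multiplier has $s=t=0$, and $\mathcal P=B_{\bar z}$. Hence (a) fails and $\Gamma\mathcal P$ is semialgebraic. Either (3) or (4) would place $\Pi g(x_k)$ in $\Gamma B_{\bar z}$ for some $x_k>0$, which is impossible. ∎

## 4. CONCLUDING REMARKS

Completeness cannot simply be omitted from (d), and the statement of [11, Theorem 3.1] for arbitrary normed spaces needs an additional hypothesis. Let $X$ be the space of finitely supported sequences with the supremum norm. Let $P_j$ be the projection onto the first $j$ coordinates, and let $\ell(x)=\sum_jx_j$, which is discontinuous. Define $F(0)=\{0\}$ and

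$$F(x)=\{\ell(P_jx)+\|x-P_jx\|\sin(1/\|x\|):j\ge1\}\qquad(x\ne0).$$

Choosing $j$ with $P_jd=d$ shows that $\ell(d)\in D_lF(0,0)(d)$. Conversely, let $y\in D_lF(0,0)(d)$. If $d=0$, then $y=0$. If $d\neq0$, suitable sequences $\lambda_k$ show that $y$ lies in the finite set $\{\ell(P_jd)+\sigma\|d-P_jd\|:j\ge1\}$ for every $\sigma\in[-1,1]$. This forces $y=\ell(d)$. So $D_lF(0,0)=\ell$ is convex and everywhere defined.

Now take $Q=L=X$, $H[h]^-=M=\{0\}$, $G_1\equiv\{-1\}$, $K=C_1=[0,\infty)$ and $E=\{0\}$. The origin is the only feasible point, and $(0,0)$ is a proper minimiser. Necessarily $s=0$ and $u_1=0$, and (5) reads $t\ell\ge v$. Hence $t\ell=v$ is continuous, so $t=0$ and $v=0$. Inequality (2), on the other hand, holds with $t=1$.

Any of the original constraints which satisfy the assumptions on $R$ and $D$ can be collected into the last one. In particular, if $W$ is finite-dimensional and $H$ is lower semicontinuous with closed convex values, one may take $R=H-h$ and $D=\{0\}$. No tent is then needed, and the rule involves the lower Dini derivative of $H$. For such maps this supplies the information asked for at the end of [11].

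The set $\Gamma\mathcal P$ is semialgebraic whenever all spaces are finite-dimensional and $K$, $C_i$, $L$, $M$ and the approximations are semialgebraic. For a Lorentz cone $\{(b_0,b'):|b'|\le b_0\}$, with $\Gamma$ the full orthogonal group of $b'$, no such assumption is needed in (c). Indeed, $|b'|$ then ranges over an interval on the convex set $\mathcal P\cap\{b_0=1\}$. We do not know whether semialgebraicity can be removed from (c) for the semidefinite cone.

The enhanced rules of [2, 18] allow an arbitrary closed abstract constraint, described by its limiting normal cone. Theorem 3.1 uses a tent and does not cover that case.
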